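\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof that Three-Layer Neural Networks\\ Learn Hierarchical Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Nichani and Lee that layerwise gradient descent on a three-layer network learns a hierarchical polynomial $h=g\circ p$ of a Gaussian input, with $\deg p=k$, to squared error $\widetilde\cO(d^{-\alpha})$ from $d^{k+3\alpha}$ samples. The assumptions, algorithm, widths, weight decay and rate are those of the original. An eigenvalue identity replaces the multinomial expansion behind their approximate Stein's lemma. One leave-one-out bound, applied to each training stage, replaces their Rademacher complexity, loss truncation and matrix concentration arguments. Beyond basic properties of Hermite polynomials, the proof quotes only Gaussian hypercontractivity. It also extends the theorem to every feature of pure Hermite degree $k$ whose law is close to Gaussian, as those authors conjectured.
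\end{abstract}

\section{Introduction}

A deep network can learn a composite function by first finding the inner function and then fitting the outer one. Hierarchical polynomials give a setting in which this can be proved. The target is $h=g\circ p$, where the feature $p:\RR^d\to\RR$ has degree $k$ and the link $g:\RR\to\RR$ has degree $q$. Although $h$ has degree $kq$, \citet{wnl} showed that a three-layer network learns it from roughly $d^k$ Gaussian samples, for a large class of features $p$.

The mechanism they identified is simple. The first stage of training fits the best degree $k$ approximation to $h$, which is nearly a multiple of $p$, and the second stage solves a regression problem in one variable. Their proof, however, is long. It expands each power of $p$ and counts the terms of each type, and it develops a separate uniform convergence argument, with its own truncation of the loss, for each stage. In this paper we show that neither the expansion nor uniform convergence is needed.

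\subsection{Our Results}

We reprove Theorem 1 of \citet{wnl} in full (Theorem~\ref{thm:main}), assuming none of their lemmas. We keep their two-stage plan and carry it out using three observations.
\begin{itemize}
\item Both stages are ridge regression on random features. A leave-one-out identity compares the test error directly with a training error, so one lemma gives finite-width approximation, optimization and generalization for both (Lemma~\ref{lem:ridge}).
\item The infinite-width weights that represent $p$ and $g$ are given by short formulas (Lemmas~\ref{lem:rep1} and~\ref{lem:rep2}).
\item The feature $p$ is an eigenfunction of the Ornstein--Uhlenbeck operator with eigenvalue $k$. By the chain rule, the $j$-th Hermite polynomial of $p$ is nearly an eigenfunction with eigenvalue $jk$. For $j\geq2$ it therefore has almost no component of degree at most $k$ (Lemma~\ref{lem:stein}).
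\end{itemize}
The original theorem assumes that $p$ is a sum of independent terms. We use this only to bound the variance of $|\nabla p|^2$, so the proof also covers general nearly Gaussian features (Corollary~\ref{cor:general}).

\subsection{Related Works}

\paragraph{Three-layer Neural Networks.} \citet{ndl} proved an approximate Stein's lemma and a learning guarantee for quadratic features, and \citet{wnl} treated degree $k$. Since then, \citet{fu} have handled several quadratic features by a universality argument. \citet{dandi} have described the Hermite components of all degrees for related targets, under a different training procedure. \citet{tabanelli} and \citet{wortsman} apply Wiener chaos methods to spectral estimators for compositional targets; the former prove a version of the approximate Stein's lemma for quadratic features and Lipschitz links. These later works concern other models or algorithms, and the only earlier proof of Theorem~\ref{thm:main} that we know is the original one.

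\paragraph{Fourth Moment Theorems.} The variance of $|\nabla p|^2$ is the standard measure of how far an element of a Wiener chaos is from Gaussian \citep{nol,np}. The spectral approach to this subject is due to \citet{ledoux} and \citet{acp}. Our identity \eqref{eq:eigen} is equation (4.5) of \citet{ammp}, who use it to prove moment inequalities. We use it to bound low-degree projections.

\paragraph{Ridge Regression and Random Features.} Leave-one-out analysis of least squares is classical \citep{fw,zhang}; see \citet{vz} and \citet{mr} for ridge regression. \citet[Appendix B.4]{park} combine a rank-one update with empirical optimality for bounded kernels, as we do for unbounded features. Sampling a finite network from an integral representation goes back to Maurey and to \citet{barron}. Two further devices come from the original proof: isolating one Hermite polynomial by averaging over the bias, and weighting ReLU units by a second derivative. The latter also appears in \citet{dls}.

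\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and $\|F\|_r=(\EE|F|^r)^{1/r}$, where the expectation is over the arguments of $F$. The input $x$ always has law $\gamma=\cN(0,I_d)$, so for a trained network $\|\cdot\|_2$ is the $L^2(\gamma)$ norm. Constants, including those in $\lesssim$, $\cO$ and $\Theta$, may depend on $k,q,\alpha,\delta$ and on the constants in the assumptions. They never depend on the dimension, the widths or the sample size. We take $d\geq3$.

\section{Preliminaries}

\subsection{Problem Setup}

The model and all six assumptions are those of \citet{wnl}. The target is $h=g\circ p$.

\begin{assumption}\label{as:degree}
The polynomials $p:\RR^d\to\RR$ and $g:\RR\to\RR$ have degrees $k\geq2$ and $q$.
\end{assumption}
\begin{assumption}
All coefficients of $g$ are $\cO(1)$.
\end{assumption}

\paragraph{Three Layer Network.} For $u,s\in\RR^{m_1}$, $V\in\RR^{m_1\times d}$ and $a,b,c\in\RR^{m_2}$, let
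\[
h_\theta(x)=g_{u,s,V}(x)+\sum_{j=1}^{m_2}c_j\,\sigma_2\big(a_j\,g_{u,s,V}(x)+b_j\big),\qquad g_{u,s,V}(x)=u^\top\sigma_1(Vx+s).
\]
Initially $u=0$ and $c=0$. The other parameters are drawn independently and never change. The rows of $V$ are uniform on the sphere of radius $1/\sqrt2$, each $s_j$ is $\cN(0,1/2)$, each $a_j$ is a uniform sign, and each $b_j$ has density $\mu_b$.

\begin{assumption}\label{as:bias}
$\EE b_j^8\lesssim1$, and $\mu_b(\tau)\gtrsim(1+|\tau|)^{-p_0}$ for some constant $p_0>0$.
\end{assumption}

\paragraph{Training Algorithm.} Let $\cD_1,\cD_2$ be independent samples, each of $n$ i.i.d.\ points from $\gamma$, and put $\hat L_i=\frac1n\sum_{x\in\cD_i}(h_\theta(x)-h(x))^2$. The algorithm runs
\begin{align*}
&\text{Stage 1:}\quad T_1\text{ steps of }\ u\leftarrow u-\eta_1(\nabla_u\hat L_1+\xi_1u),\\
&\text{Stage 2:}\quad T_2\text{ steps of }\ c\leftarrow c-\eta_2(\nabla_c\hat L_2+\xi_2c),
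\end{align*}
and returns the final parameters $\hat\theta$. We denote by $\hat p$ the function $g_{u,s,V}$ at the end of Stage 1.

\subsection{Hermite Polynomials}

We use the monic Hermite polynomials, defined by $e^{r\tau-r^2/2}=\sum_jH_j(\tau)r^j/j!$. For $\zeta\sim\cN(0,1)$ and any polynomial $F$,
\begin{equation}\label{eq:hermite}
\tau H_j'(\tau)-H_j''(\tau)=jH_j(\tau),\qquad \EE[H_j(\zeta)F(\zeta)]=\EE F^{(j)}(\zeta).
\end{equation}
For a multi-index $\beta$, the product $H_\beta(x)=\prod_iH_{\beta_i}(x_i)$ equals $x^\beta$ plus terms of lower degree. These products form an orthogonal basis of $L^2(\gamma)$, with $\|H_\beta\|_2^2=\beta!$. Let $\cP_\ell$ be the projection onto the span of those of total degree $|\beta|=\ell$. Then $\cP_{\leq k}=\sum_{\ell\leq k}\cP_\ell$ projects onto the polynomials of degree at most $k$.

The Ornstein--Uhlenbeck operator is $\cL F=x\cdot\nabla F-\sum_i\partial_i^2F$. On polynomials, \eqref{eq:hermite} gives $\cP_\ell\cL=\ell\cP_\ell$, and integration by parts gives $\EE[F\cL F]=\EE|\nabla F|^2$.

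Gaussian hypercontractivity \citep[Chapter 5]{janson} states that every polynomial $F$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:hyper}
\|F\|_r\leq(r-1)^{\ell/2}\|F\|_2\qquad\text{for all real }r\geq2.
\end{equation}

\section{Main Results}

The remaining assumptions concern the feature, the link and the activations.

\begin{assumption}\label{as:feature}
$p=L^{-1/2}\sum_{i=1}^L\lambda_i\psi_i$, where $L=\Theta(d)$, $\max_i|\lambda_i|=\cO(1)$ and $\|p\|_2=1$. Each $\psi_i$ satisfies $\cP_k\psi_i=\psi_i$ and $\|\psi_i\|_2=1$, and depends only on the projection of $x$ onto a subspace $E_i$ of dimension at most $k$. The subspaces $E_i$ are mutually orthogonal.
\end{assumption}
\begin{assumption}
$\EE h=0$, and $\kappa:=\EE g'(\zeta)$ satisfies $|\kappa|=\Theta(1)$, where $\zeta\sim\cN(0,1)$.
\end{assumption}
\begin{assumption}\label{as:act}
$\sigma_1$ is a polynomial of degree $k$ with coefficients $\cO(1)$ and leading coefficient of size $\Theta(1)$, and $\sigma_2(\tau)=\max\{\tau,0\}$.
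\end{assumption}

\begin{theorem}[\citealp{wnl}]\label{thm:main}
Let Assumptions \ref{as:degree}--\ref{as:act} hold and fix $\alpha,\delta\in(0,1)$. Let
\[
m_1\geq d^{k+\alpha},\qquad n\geq d^{k+3\alpha},\qquad m_2=\lceil d^\alpha\rceil,\qquad \xi_1=\frac{2m_1}{d^{k+\alpha}},\qquad\xi_2=2.
\]
There is a constant $c_0>0$ such that, for any $0<\eta_i\leq c_0/m_i$ and $T_i\geq\eta_i^{-1}\log n$ $(i=1,2)$, with probability at least $1-\delta$ over the initialization and the data,
\[
\|h_{\hat\theta}-h\|_2^2\lesssim(\log d)^{k(q+p_0)}\,d^{-\alpha}.
\]
\end{theorem}

In particular, inverse polynomial step sizes and polynomially many steps suffice. For example, $\eta_i=1/(dm_i)$ and $T_i=\lceil dm_i\log n\rceil$ do not depend on $\delta$ and are admissible for all large $d$.

The same proof gives the following extension. It confirms the conjecture in Section 6.3 of \citet{wnl}, with ``homogeneous'' understood as $\cP_kp=p$.

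\begin{corollary}\label{cor:general}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:feature} by the conditions $\cP_kp=p$ and $\|p\|_2=1$. Then, with probability at least $1-\delta$,
\[
\|h_{\hat\theta}-h\|_2^2\lesssim(\log d)^{k(q+p_0)}\,d^{-\alpha}+\big(\EE p^4-3\big).
\]
The right side tends to zero if $p(x)$ converges in law to $\cN(0,1)$ as $d\to\infty$.
\end{corollary}

\section{Proof Roadmap}

The proof consists of four lemmas. Lemma~\ref{lem:stein} is proved in Section~\ref{sec:stein}, and all other proofs are in the appendix. Unless we say otherwise, we use only two consequences of Assumption~\ref{as:feature}, namely $\cP_kp=p$ and $\|p\|_2=1$. We set
\[
\Delta:=\Var\big(|\nabla p|^2/k\big).
\]

Each stage is an instance of the following problem. We are given a target $y(x)$ and a neuron $\varphi(x,\omega)$, where $\omega$ is a random parameter independent of $x$. We draw independent copies $\omega_1,\dots,\omega_m$ and $x_1,\dots,x_n$, put $\Phi(x)=(\varphi(x,\omega_j))_{j\leq m}$, and run gradient descent from $w_0=0$ with step size $\eta$ on
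\[
J(w)=\frac1n\sum_{i=1}^n\big(w\cdot\Phi(x_i)-y(x_i)\big)^2+\frac mM|w|^2,\qquad 1\leq M\leq m.
\]
The penalty corresponds to weight decay $\xi=2m/M$.

\begin{lemma}[Random feature regression]\label{lem:ridge}
Suppose that $\|y\|_4\lesssim1$, and that for some constant $t\geq4$ we have $\|\varphi\|_{2t}\lesssim1$ and $\epsilon:=Mn^{1/t-1}\leq1$. Let $f(x)=\EE_\omega[\nu(\omega)\varphi(x,\omega)]$ with $\|\nu\|_4<\infty$. Let $\Pi$ be an orthogonal projection of $L^2(\gamma)$ whose range contains $f$ and every $\varphi(\cdot,\omega)$. There is a constant $c_0>0$ such that, if $0<\eta\leq c_0/m$ and $T\geq\eta^{-1}\log n$, then with probability at least $1-\delta/2$,
\[
\|w_T\cdot\Phi-\Pi y\|_2^2\lesssim\|f-\Pi y\|_2^2+\frac{\|\nu\|_4^2}{M}+\epsilon.
\]
\end{lemma}

It remains to find a good weight function $\nu$ for each stage.

\subsection{Stage 1: Feature Learning}

We generate a first-layer neuron from $\omega=(z,\zeta)\sim\gamma\otimes\cN(0,1)$. With $\bar z=z/|z|$, the pair $(\bar z,\zeta)/\sqrt2$ has the law of a row of $V$ and its bias. So we take
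\[
\varphi_1(x,\omega)=\sigma_1\Big(\frac{\bar z\cdot x+\zeta}{\sqrt2}\Big).
\]
The benefit of keeping the Gaussian vector $z$ is that the feature can serve as its own weight.

\begin{lemma}\label{lem:rep1}
There is a polynomial $Q$ such that $\nu_1(\omega)=|z|^kp(z)Q(\zeta)/k!$ satisfies
\[
\EE_\omega[\nu_1(\omega)\varphi_1(x,\omega)]=p(x)\qquad\text{and}\qquad\|\nu_1\|_4^2\lesssim d^k.
\]
\end{lemma}

These neurons are polynomials of degree $k$, so Stage 1 fits $\cP_{\leq k}h$. The next lemma identifies this projection.

\begin{lemma}[Approximate Stein's lemma]\label{lem:stein}
We have $\|\cP_{\leq k}h-\kappa p\|_2^2\lesssim\Delta\lesssim1$. Under Assumption~\ref{as:feature}, $\Delta\lesssim1/d$.
\end{lemma}

Substituting these two lemmas into Lemma~\ref{lem:ridge} shows that the feature is learned.

\begin{corollary}\label{cor:stage1}
With the parameters of Theorem~\ref{thm:main}, $\|\hat p-\kappa p\|_2^2\lesssim\Delta+d^{-\alpha}$ with probability at least $1-\delta/2$.
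\end{corollary}

\subsection{Stage 2: Learning the Link Function}

Now $\hat p$ is fixed, $\omega=(a,b)$ is a single sign and bias, and $\varphi_2(x,\omega)=\sigma_2(a\hat p(x)+b)$. Because of the residual connection, the target is $h-\hat p$.

\begin{lemma}\label{lem:rep2}
Let $\hat p$ be a polynomial of degree at most $k$ with $\|\hat p\|_2\lesssim1$. There is a function $\nu_2$ with $\sup\nu_2^2\lesssim(\log d)^{k(q+p_0)}$ such that $f(x)=\EE_\omega[\nu_2(\omega)\varphi_2(x,\omega)]$ satisfies
\[
\|f-(h-\hat p)\|_2^2\lesssim\|\hat p-\kappa p\|_2^2+1/d.
\]
\end{lemma}

A second application of Lemma~\ref{lem:ridge} then gives Theorem~\ref{thm:main}; see Appendix~\ref{app:main}.

\subsection{The Approximate Stein's Lemma}\label{sec:stein}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
We first bound $\Delta$. If $\cP_k\psi=\psi$ and $\|\psi\|_2=1$, then $\EE|\nabla\psi|^2=\EE[\psi\cL\psi]=k$, and \eqref{eq:hyper} gives
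\[
\big\||\nabla\psi|^2\big\|_2\leq\sum_l\|\partial_l\psi\|_4^2\leq3^{k-1}k.
\]
Taking $\psi=p$ shows that $\Delta\lesssim1$. Under Assumption~\ref{as:feature}, the vectors $\nabla\psi_i(x)\in E_i$ are orthogonal and independent. Hence $|\nabla p|^2=L^{-1}\sum_i\lambda_i^2|\nabla\psi_i|^2$ is an average of $L$ independent variables of variance $\cO(1)$, and $\Delta\lesssim1/L\lesssim1/d$.

Now let $D=1-|\nabla p|^2/k$, so that $\|D\|_2^2=\Delta$. By the chain rule, $\cL p=kp$ and \eqref{eq:hermite},
\begin{equation}\label{eq:eigen}
\cL H_j(p)=kpH_j'(p)-|\nabla p|^2H_j''(p)=jk\,H_j(p)+k\,DH_j''(p).
\end{equation}
Applying $\cP_\ell$ gives $(\ell-jk)\,\cP_\ell H_j(p)=k\,\cP_\ell[DH_j''(p)]$. If $j\geq2$ and $\ell\leq k$, then $|\ell-jk|\geq k$. Summing squared norms over $\ell\leq k$ and using \eqref{eq:hyper}, we get for $2\leq j\leq q$
\[
\|\cP_{\leq k}H_j(p)\|_2\leq\|DH_j''(p)\|_2\leq\|D\|_4\|H_j''(p)\|_4\lesssim\sqrt\Delta.
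\]
Write $g=\sum_{j\leq q}\hat g_jH_j$. Then $\hat g_j=\cO(1)$, and $\hat g_1=\kappa$ by \eqref{eq:hermite}. Thus $\cP_{\leq k}h=\hat g_0+\kappa p+W$ with $\|W\|_2\lesssim\sqrt\Delta$. Since $h$ and $p$ have mean zero, $|\hat g_0|=|\EE W|\lesssim\sqrt\Delta$ as well.
\end{proof}

\section{Discussion}

\subsection{Comparison to \citet{wnl}}

The table shows what takes the place of each part of the original proof.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.29\textwidth}}
\hline
Step & Original proof & This proof\\
\hline
Projection of $h$ & Multinomial expansion of each power of $p$, with cases by parity and degree & Identity \eqref{eq:eigen}\\
Representing the feature & Pseudoinverse of a tensor moment matrix, with a quoted spectral bound & The weight $|z|^kp(z)$\\
Representing the link & Three ReLU constructions, two of which cancel boundary terms & One construction, with no boundary terms\\
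Generalization & Rademacher bounds and loss truncation in each stage; singular value bounds for heavy-tailed matrices & Identity \eqref{eq:loo}\\
Finite width and optimization & A separate analysis in each stage & Once, in Lemma~\ref{lem:ridge}\\
\hline
\end{tabular}
\end{center}

In Stage 1 the best achievable loss is typically of order one, so the test loss must be compared with it with leading constant exactly one. The leave-one-out identity does this, which is why the same lemma serves both stages.

\subsection{Future Work}

Identity \eqref{eq:eigen} requires $p$ to be an eigenfunction of $\cL$, and Stage 1 requires $\kappa\neq0$. We do not treat features that mix several Hermite degrees, links with $\kappa=0$, or targets with several features. It would be useful to have arguments of similar length in those settings.

\appendix

\section{Proof of Lemma~\ref{lem:ridge}}

Let $\hat w$ be the minimizer of $J$. We bound its expected test error, and then show that $w_T$ is close to it.

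\paragraph{Generalization.} Draw one more independent point $x_0\sim\gamma$. Write $\Phi_i=\Phi(x_i)$, $y_i=y(x_i)$ and $\Lambda=nm/M$. Let $\bar w$ minimize
\[
F(w)=\sum_{i=0}^n(w\cdot\Phi_i-y_i)^2+\Lambda|w|^2,
\]
and let $r_i=\bar w\cdot\Phi_i-y_i$ be its residuals. Let $w^{(i)}$ minimize $F$ with the $i$-th summand removed, so that $w^{(0)}=\hat w$. With $A_i=\Lambda I+\sum_{l\neq i}\Phi_l\Phi_l^\top$, the normal equations for $w^{(i)}$ and $\bar w$ read
\[
A_iw^{(i)}=\sum_{l\neq i}y_l\Phi_l=A_i\bar w+r_i\Phi_i.
\]
Therefore
\begin{equation}\label{eq:loo}
w^{(i)}\cdot\Phi_i-y_i=\big(1+\Phi_i^\top A_i^{-1}\Phi_i\big)\,r_i.
\end{equation}
Since $A_i\succeq\Lambda I$, the factor in parentheses lies in $[1,1+\rho]$, where $\rho=\max_{0\leq i\leq n}|\Phi_i|^2/\Lambda$. By exchangeability, the left side of \eqref{eq:loo} has second moment $\EE\|\hat w\cdot\Phi-y\|_2^2$ for every $i$. Averaging over $i$, with $R=\frac1{n+1}\sum_ir_i^2$, gives
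\begin{equation}\label{eq:test}
\EE\|\hat w\cdot\Phi-y\|_2^2\leq\EE[(1+\rho)^2R]\leq\EE R+\big(2\|\rho\|_2+\|\rho\|_4^2\big)\|R\|_2.
\end{equation}
Bounding the maximum by a sum and using Jensen's inequality,
\[
\EE\rho^t\leq(n+1)\Big(\frac Mn\Big)^t\EE\Big[\Big(\frac{|\Phi_0|^2}{m}\Big)^t\Big]\leq2\epsilon^t\|\varphi\|_{2t}^{2t}.
\]
So $\|\rho\|_4\lesssim\epsilon\leq1$. Also $R\leq F(0)/(n+1)=\frac1{n+1}\sum_iy_i^2$, so $\|R\|_2\leq\|y\|_4^2\lesssim1$. The last term of \eqref{eq:test} is therefore $\cO(\epsilon)$.

\paragraph{Approximation.} We also have $R\leq F(w^*)/(n+1)$ for $w_j^*=\nu(\omega_j)/m$. For fixed $x$, the value $w^*\cdot\Phi(x)$ is an average of $m$ i.i.d.\ variables with mean $f(x)$. Hence
\[
\EE R\leq\|f-y\|_2^2+\frac{\|\nu\varphi\|_2^2}{m}+\frac{\|\nu\|_2^2}{M}\leq\|f-y\|_2^2+\cO\Big(\frac{\|\nu\|_4^2}M\Big).
\]
Insert this in \eqref{eq:test} and subtract $\|y-\Pi y\|_2^2$ from both sides. Since $\hat w\cdot\Phi$ and $f$ lie in the range of $\Pi$, Pythagoras' theorem gives
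\[
\EE\|\hat w\cdot\Phi-\Pi y\|_2^2\leq\|f-\Pi y\|_2^2+\cO\big(\|\nu\|_4^2/M+\epsilon\big).
\]
By Markov's inequality, the bound of the lemma holds for $\hat w$ with probability at least $1-\delta/4$.

\paragraph{Optimization.} The three quantities
\[
\frac1{nm}\sum_{i=1}^n|\Phi_i|^2,\qquad\frac1m\EE_x|\Phi(x)|^2,\qquad J(0)
\]
have expectation $\cO(1)$. So with probability at least $1-\delta/4$ they are all at most a constant $C$. On this event the eigenvalues of the Hessian of the quadratic $J$ lie in $[2,2(C+1)m]$. Taking $c_0=1/(2C+2)$, we get $|w_T-\hat w|\leq(1-2\eta)^T|\hat w|\leq n^{-2}|\hat w|$. Moreover $\frac mM|\hat w|^2\leq J(0)\leq C$. Thus
\[
\|(w_T-\hat w)\cdot\Phi\|_2^2\leq n^{-4}|\hat w|^2\,\EE_x|\Phi(x)|^2\leq C^2Mn^{-4}\lesssim\epsilon,
\]
and the triangle inequality completes the proof.\qed

\section{Proofs of Lemma~\ref{lem:rep1} and Corollary~\ref{cor:stage1}}

\begin{proof}[Proof of Lemma~\ref{lem:rep1}]
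We first average over the bias. The polynomial $S(\tau)=\EE\sigma_1((\tau+\zeta)/\sqrt2)$ has degree $k$, coefficients $\cO(1)$ and leading coefficient of size $\Theta(1)$. Its derivatives $S^{(0)},\dots,S^{(k)}$ have degrees $k,\dots,0$, so back substitution gives $H_k=\sum_{j=0}^ke_jS^{(j)}$ with $e_j=\cO(1)$. Put $Q=\sum_je_jH_j$. By \eqref{eq:hermite},
\[
\EE_\zeta[Q(\zeta)\varphi_1(x,\omega)]=\sum_je_jS^{(j)}(\bar z\cdot x)=H_k(\bar z\cdot x).
\]

Next we average over $z$. Comparing coefficients of $r^k$ in $e^{rz\cdot x-r^2|z|^2/2}=\prod_ie^{rz_ix_i-r^2z_i^2/2}$ gives
\[
\frac{|z|^kH_k(\bar z\cdot x)}{k!}=\sum_{|\beta|=k}\frac{z^\beta H_\beta(x)}{\beta!}.
\]
Since $p$ is orthogonal to all polynomials of degree less than $k$, we have $\EE[p(z)z^\beta]=\EE[pH_\beta]$ for $|\beta|=k$. Therefore
\[
\EE_\omega[\nu_1(\omega)\varphi_1(x,\omega)]=\sum_{|\beta|=k}\frac{\EE[pH_\beta]}{\beta!}H_\beta(x)=p(x).
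\]
Finally, Minkowski's inequality gives $\||z|^2\|_{4k}\leq d\|z_1^2\|_{4k}\lesssim d$. By H\"older's inequality and \eqref{eq:hyper}, $\|\nu_1\|_4\leq\||z|^k\|_8\|p\|_8\|Q\|_4\lesssim d^{k/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stage1}]
During Stage 1 we have $c=0$, so $h_\theta=g_{u,s,V}$. Apply Lemma~\ref{lem:ridge} with $m=m_1$ and
\[
\varphi=\varphi_1,\quad y=h,\quad\Pi=\cP_{\leq k},\quad\nu=\kappa\nu_1,\quad M=d^{k+\alpha},\quad t=\frac{k+3\alpha}{\alpha}\geq4.
\]
The argument of $\sigma_1$ in $\varphi_1$ is a standard Gaussian, so $\|\varphi_1\|_{2t}\lesssim1$. By \eqref{eq:hyper}, $\|h\|_4\lesssim1$. Since $n^{1-1/t}\geq d^{k+2\alpha}$, we have $\epsilon\leq d^{-\alpha}$. By Lemma~\ref{lem:rep1}, $f=\kappa p$ and $\|\nu\|_4^2/M\lesssim d^{-\alpha}$. So with probability at least $1-\delta/2$,
\[
\|\hat p-\cP_{\leq k}h\|_2^2\lesssim\|\kappa p-\cP_{\leq k}h\|_2^2+d^{-\alpha}.
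\]
The claim follows from Lemma~\ref{lem:stein} and the triangle inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:rep2}]
Let $r=2\log d$ and $B=e\,r^{k/2}\max\{1,\|\hat p\|_2\}\lesssim(\log d)^{k/2}$. By Markov's inequality and \eqref{eq:hyper},
\[
\PP(|\hat p|>B)\leq(\|\hat p\|_r/B)^r\leq d^{-2}.
\]
Fix a smooth function $\chi:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
G(\tau)=g(\tau/\kappa)-\tau,\qquad G_B(\tau)=G(\tau)\chi(\tau/B),\qquad\nu_2(a,b)=\frac{G_B''(-ab)}{\mu_b(b)}.
\]
The function $G_B''$ is $\cO(B^q)$ and vanishes outside $[-2B,2B]$. So Assumption~\ref{as:bias} gives $\sup|\nu_2|\lesssim B^{q+p_0}$, as required. Since $G_B$ has compact support, integrating by parts twice gives
\[
\int_\RR G_B''(-ab)\,\sigma_2(a\tau+b)\,db=G_B(\tau)\qquad\text{for }a=\pm1\text{ and all }\tau\in\RR.
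\]
Hence $f=G_B(\hat p)$, and
\[
f-(h-\hat p)=\big[G_B(\hat p)-G(\hat p)\big]+\big[g(\hat p/\kappa)-g(p)\big].
\]
By Cauchy--Schwarz and \eqref{eq:hyper}, the first bracket has squared norm at most $\|G(\hat p)\|_4^2\,\PP(|\hat p|>B)^{1/2}\lesssim1/d$. The second bracket factors as $(\hat p-\kappa p)U$, where $U$ is a polynomial in $\hat p$ and $p$ of degree less than $q$ with coefficients $\cO(1)$. By \eqref{eq:hyper}, its norm is at most $\|\hat p-\kappa p\|_4\|U\|_4\lesssim\|\hat p-\kappa p\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\hat p$ depends only on $(V,s,\cD_1)$, which is independent of $(a,b,\cD_2)$. Condition on any value of $(V,s,\cD_1)$ for which the bound of Corollary~\ref{cor:stage1} holds. Then $\|\hat p\|_2\lesssim1$, so Lemma~\ref{lem:rep2} applies. Use Lemma~\ref{lem:ridge} with
\[
\varphi=\varphi_2,\quad y=h-\hat p,\quad\Pi=I,\quad\nu=\nu_2,\quad M=m=m_2,\quad t=4.
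\]
By \eqref{eq:hyper} and Assumption~\ref{as:bias}, $\|y\|_4\lesssim1$ and $\|\varphi_2\|_8\leq\|\hat p\|_8+\|b\|_8\lesssim1$. Since $m_2\leq2d^\alpha$ and $n\geq d^{2+3\alpha}$, we have $\epsilon=m_2n^{-3/4}\leq d^{-\alpha}$. The error $w_T\cdot\Phi-y$ is exactly $h_{\hat\theta}-h$. So with conditional probability at least $1-\delta/2$,
\begin{equation}\label{eq:final}
\begin{aligned}
\|h_{\hat\theta}-h\|_2^2&\lesssim\|\hat p-\kappa p\|_2^2+\frac1d+\frac{(\log d)^{k(q+p_0)}}{m_2}+d^{-\alpha}\\
&\lesssim\Delta+(\log d)^{k(q+p_0)}d^{-\alpha}.
\end{aligned}
\end{equation}
Take $c_0$ to be the smaller of the constants from the two uses of Lemma~\ref{lem:ridge}. The total failure probability is at most $\delta$, and $\Delta\lesssim1/d$ by Lemma~\ref{lem:stein}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The proof of \eqref{eq:final} used Assumption~\ref{as:feature} only through $\cP_kp=p$ and $\|p\|_2=1$. For such $p$, the fourth moment inequality states that $\Delta\leq(\EE p^4-3)/3$; see \citet[Theorem 2.2]{ammp}. This proves the bound. By \eqref{eq:hyper}, $\EE p^8$ is bounded uniformly in $d$, so convergence in law to $\cN(0,1)$ implies $\EE p^4\to3$.
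\end{proof}

\end{document}
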